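# Margin vs generalization in overparameterized regimes: How much can a margin bound certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muthukumar et al. (2021) found a regime of an overparameterized Gaussian model in which the support vector machine (SVM) classifies consistently although regression fails, and argued that existing margin bounds do not explain it. We determine how far *any* distribution-free margin bound can go in this regime. With label noise $\nu$, the smallest test error that can be certified is $1$ if the bound sees the margin and the norms of the training points. It is $1-\frac2\pi(1-2\nu)^2$ if the bound sees the margin and the empirical covariance, and $\operatorname{erf}\sqrt{\ln\frac1{1-\nu}}$ if it sees the margin and all the unlabeled training data. The second value is attained by a new explicit bound. We also find a sharp threshold inside the regime beyond which the second value, and for $\nu>0$ the third, jumps to $1$, although the SVM remains consistent.

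## 1 Introduction

A generalization bound turns quantities measured on training data into a guarantee on test error. For linear classifiers in high dimension, the usual quantity is the margin $\gamma$. Classical bounds are informative when $n\gamma^2$ is much larger than $R^2$, where $n$ is the sample size and $R$ is the norm of a training point.

With enough overparameterization this comparison says little. If the training points are orthogonal and have norm $R$, then *every* labeling can be separated with $n\gamma^2=R^2$. Muthukumar et al. (2021) showed that learning is nevertheless possible very close to this situation. Their bi-level ensemble has an *intermediate regime* in which least-squares regression approaches the null risk, while the classification error of minimum-norm interpolation approaches the noise level. In their Section 6, they found numerically that a standard margin bound exceeds $1$ under heavy overparameterization. They left open whether margin, used in some other way, could imply good generalization.

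This paper answers that question for the intermediate regime by optimizing over all valid margin bounds.

### 1.1 Our contributions

Our main result, Theorem 4, gives matching lower and upper bounds on the best possible margin bound. The ensemble has an exponent $q$ that weakens the favored features and an exponent $r$ that counts them. The limiting values are as follows.

| The bound sees the margin and | $q<2-r$ | $q>2-r$ |
|---|---|---|
| the norms of the training points | $1$ | $1$ |
| the empirical covariance matrix | $1-\frac2\pi(1-2\nu)^2$ | $1$ |
| the whole feature matrix | $\operatorname{erf}\sqrt{\ln\frac1{1-\nu}}$ | $1$ (for $\nu>0$) |

The true test error tends to $\nu$ in every cell. The lower bounds assume nothing about the functional form of the bound.

The matching upper bounds rest on a new inequality that holds for every distribution (Theorem 1). Up to a remainder, it states that

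$$\text{test accuracy}\ \ge\ \frac{n\gamma^2-\text{mean squared norm of the training points}}{\text{operator norm of the off-diagonal part of the Gram matrix}} .$$

So margin does carry information in the intermediate regime. The information lies in the small excess of $n\gamma^2$ over the value that memorization alone provides.

## 2 Related work

### 2.1 The role of margin

The bound examined by Muthukumar et al. is that of Bartlett and Mendelson (2002). The optimal dependence on $R^2/(n\gamma^2)$ has since been studied by Grønlund et al. (2020), Larsen and Schalburg (2025), and, for the SVM itself, Hanneke and Kontorovich (2026). In the intermediate regime this ratio tends to $1$, and Hsu et al. (2021) point out that such bounds are uninformative there.

Theorem 1 is closer in form to the kernel alignment bound of Cristianini et al. (2001). That bound uses the labels directly and concerns a single classifier, the Parzen window rule. Deleting the diagonal of a Gram matrix is a familiar device in spectral methods (Abbe et al., 2022).

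### 2.2 Insights from the failure of uniform convergence

Nagarajan and Kolter (2019) showed that two-sided uniform convergence can fail for classifiers that generalize. Negrea et al. (2020) and Koehler et al. (2021) recovered guarantees for Gaussian regression through surrogate predictors and through uniform convergence over interpolators, respectively. Bartlett and Long (2021) proved that regression bounds depending only on the learned model must sometimes be loose. We borrow their idea of replacing a distribution by one with a random finite support. Their support has size of order $n$. Ours must be much larger than $n^2$, because our bounds can see repeated training points.

### 2.3 Recent work on near-maximal margins

The closest work is Glasgow et al. (2023). For a specific signal-plus-noise distribution, they show that near-maximal margin forces a classifier to contain the signal and hence to generalize. We use this mechanism in Appendix C. They also rule out bounds that are polynomial in the margin, and uniform convergence over fixed hypothesis classes.

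Their positive results assume the distribution, and their negative results concern particular forms of bound. Our upper bounds hold for all distributions, our lower bounds hold for all functional forms, and the two agree exactly. We know of no earlier distribution-free margin bound, uniform over separators, that is non-vacuous in the intermediate regime.

## 3 Setup

### 3.1 Basic notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $\omega$ for a standard normal variable. The symbol $C$ denotes constants that depend only on a confidence parameter $\delta\in(0,1)$ and may change from line to line.

### 3.2 Data, classifiers, and margin bounds

The training data $(x_i,y_i)_{i\le n}$ are i.i.d. from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. The feature matrix $\Phi$ has rows $x_i^\top$. The Gram matrix is $A=\Phi\Phi^\top$, and $A^\circ$ is $A$ with its diagonal set to zero. We also use the signed points $v_i=y_ix_i$ and their Gram matrix $K$. The matrices $K^\circ$ and $A^\circ$ have the same operator and Frobenius norms.

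The test error and margin of $\alpha\ne0$ are

$$\mathcal E_P(\alpha)=P\big(y\langle\alpha,x\rangle\le0\big),\qquad \gamma(\alpha)=\min_i\frac{\langle\alpha,v_i\rangle}{\|\alpha\|}.$$

We call $\alpha$ a *separator* if $\gamma(\alpha)>0$. Summing over $i$ shows that every separator satisfies

$$n\gamma(\alpha)^2\le \mathbf 1^\top K\mathbf 1/n. \tag{1}$$

The SVM minimizes $\|\alpha\|$ subject to $\langle\alpha,v_i\rangle\ge1$ for all $i$. The minimum-norm interpolator imposes equality instead. Throughout, $\hat\alpha$ may be either one, and $\hat\gamma=\gamma(\hat\alpha)=1/\|\hat\alpha\|$.

**Definition (Margin bound).** A measurable function $B(\gamma,\Phi)\in[0,1]$ is a *margin bound* if, for every distribution $P$, with probability at least $1-\delta$,

$$\mathcal E_P(\alpha)\le B(\gamma(\alpha),\Phi)\quad\text{for all separators }\alpha .$$

It is *norm-based* if it depends on $\Phi$ only through $(\|x_i\|)_{i\le n}$, and *covariance-based* if it depends on $\Phi$ only through $\Phi^\top\Phi$. The class of all margin bounds is called *unrestricted*.

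### 3.3 Featurization

**Definition (Bi-level ensemble; Muthukumar et al., 2021).** Fix $p>1$, $0<r<1$, $0<q<p-r$ and $0\le\nu<1/2$. Let $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$, and

$$\lambda=\frac{n^{-q}d}{s},\qquad D=(1-n^{-q})d,\qquad \lambda_L=\frac{D}{d-s}.$$

The features are $x=(\sqrt\lambda\,z,\sqrt{\lambda_L}\,g)$, with independent $z\sim\mathcal N(0,I_s)$ and $g\sim \mathcal N(0,I_{d-s})$. The label is $\operatorname{sgn}(z_1)$, flipped independently with probability $\nu$.

The *intermediate regime* is $1-r<q<1-r+\frac{p-1}2$. In it, $\lambda\to\infty$, $\lambda_L\to1$, and

$$\rho:=\frac{n\lambda}{D}\asymp n^{1-r-q}\to0,\qquad \sqrt{nd}=o(n\lambda). \tag{2}$$

Up to constants, $\rho$ is the survival factor of Muthukumar et al. We also set

$$m=\mathbb E[yz_1]=\sqrt{2/\pi}\,(1-2\nu),\qquad t_\nu=\sqrt{2\ln\tfrac1{1-\nu}},\qquad \psi(\nu)=\Pr(|\omega|\le t_\nu)=\operatorname{erf}\sqrt{\ln\tfrac1{1-\nu}} .$$

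## 4 A margin bound that discounts memorization

This section makes no assumption on the distribution. Define

$$M=\|A^\circ\|,\qquad \xi=\frac{\|A^\circ\|_F}{\sqrt n}+\frac{\max_i\|x_i\|^2}{n}.$$

**Theorem 1.** *For every $P$ and $n\ge2$, with probability at least $1-\delta$, every separator $\alpha$ satisfies*

$$M\,\big(1-\mathcal E_P(\alpha)\big)\ \ge\ n\gamma(\alpha)^2-\frac{\|\Phi\|_F^2}{n}-C\xi .$$

The constant is polynomial in $1/\delta$ and does not depend on the dimension.

**Corollary 2.** *Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $A$, with mean $\bar\mu$ and variance $\sigma^2=\frac1n\sum_i(\mu_i-\bar\mu)^2$. Then*

$$B(\gamma,\Phi)=1-\frac{n\gamma^2-\bar\mu-C(\sigma+\mu_1/n)}{\mu_1-\mu_n},$$

*clipped to $[0,1]$ and set to $1$ if $\mu_1=\mu_n$, is a covariance-based margin bound.*

*Proof.* Both $A$ and its diagonal part lie between $\mu_nI$ and $\mu_1I$. Hence $M\le\mu_1-\mu_n$ and $\max_i\|x_i\|^2\le\mu_1$. Also $\|A^\circ\|_F\le\|A-\bar\mu I\|_F=\sqrt n\,\sigma$ and $\|\Phi\|_F^2=n\bar\mu$. The eigenvalues are determined by $\Phi^\top\Phi$. ∎

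Theorem 1 follows from a statement in which no classifier appears. Let $v=yx$ be a fresh signed point. For a bounded measurable set $E$, put

$$b_E=\mathbb E[v\,1_E(v)],\qquad S_E=\sum_iv_i1_E(v_i),\qquad N_E=\sum_i1_E(v_i).$$

**Proposition 3.** *For every $P$ and $n\ge 2$ there is a bounded, non-random set $G$ with $\Pr(v\notin G)\le C/n$ such that, with probability at least $1-\delta$, either $\xi=0$ or all of the following hold:*

1. $n-N_G\le C$;
2. $\mathbb E_v\big[\,|\langle S_G-nb_G,v\rangle|\,1_G(v)\big]\le C\xi$;
3. $\|S_G-nb_G\|^2\le\|\Phi\|_F^2+Cn\xi$;
4. $n\|b_E\|^2\le M\Pr(v\in E)+C\xi$ *for every measurable $E\subseteq G$.*

The proposition is proved in Appendix A.

*Proof of Theorem 1.* Let $\alpha$ be a unit separator with margin $\gamma$. Its existence implies $\xi>0$. Let $E=\{v\in G:\langle\alpha,v\rangle>0\}$. Since $\langle\alpha,b_{G\setminus E}\rangle\le0$,

$$N_G\gamma\le\langle\alpha,\,S_G-nb_{G\setminus E}\rangle\le\|(S_G-nb_G)+nb_E\| .$$

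Square this and bound the three resulting terms by parts 3, 2 and 4:

$$N_G^2\gamma^2\le\|\Phi\|_F^2+nM\Pr(v\in E)+Cn\xi .$$

By (1), $\gamma^2\le\|\Phi\|_F^2/n^2+M/n\le2\xi$. Part 1 then gives $(n^2-N_G^2)\gamma^2\le Cn\xi$. Add the two inequalities, divide by $n$, and use $\Pr(v\in E)\le1-\mathcal E_P(\alpha)$. ∎

## 5 Limits of margin bounds with Gaussian features

### 5.1 Setup and result

We now evaluate margin bounds at $\hat\alpha$, on data from the bi-level ensemble. A class of bounds has *limiting value* $V$ if both of the following hold.

- Every sequence $B_n$ in the class satisfies $\limsup_n\Pr\big(B_n(\hat\gamma,\Phi)<V-\epsilon\big)\le\delta$ for all $\epsilon>0$.
- Some sequence $B_n$ in the class satisfies $\Pr\big(B_n(\hat\gamma,\Phi)>V+\epsilon\big)\to0$ for all $\epsilon>0$.

The first condition says that a bound can beat $V$ only as often as it is allowed to be wrong.

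**Theorem 4.** *Fix $\delta\in(0,1)$ and a bi-level ensemble in the intermediate regime. Then $\mathcal E_P(\hat\alpha)\to\nu$ in probability, and the limiting values are as follows.*

1. *For norm-based bounds, the value is $1$.*
2. *For covariance-based bounds, it is $1-m^2$ if $q<2-r$, and $1$ if $q>2-r$.*
3. *For unrestricted bounds, it is $\psi(\nu)$ if $q<2-r$. It is $1$ if $q>2-r$ and $\nu>0$, and also if $q>\frac52-r$ and $\nu=0$.*

The consistency statement is due to Muthukumar et al. (2021) and Hsu et al. (2021), and is included for comparison. The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

**Remark (Size of the gaps).** Let $q<2-r$. With clean labels, margin and covariance certify error $1-2/\pi\approx0.363$ and no less, while margin and the full feature matrix certify consistency. With $\nu=0.1$, these values become $0.593$ and $0.354$. As $\nu\to0$ we have $\psi(\nu)\sim2\sqrt{\nu/\pi}$, so no margin bound stays within a constant factor of the true error. The case $q>2-r$ occurs within the intermediate regime exactly when $p>3$.

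**Remark (Sharpness of Theorem 1).** In Theorem 1, $M$ cannot be replaced by $cM$ for any $c<1$. Nor can $\max_i\|x_i\|^2/n$ be replaced by $\max_i\|x_i\|^2/n^{1+\epsilon}$. Through Corollary 2, either change would contradict part 2.

**Remark (Other kinds of bound).** Suppose $B$ is non-increasing in $\gamma$ and is required to be valid only for the SVM. The lower bounds $1$, $1-m^2$ and $\psi(\nu)$ still hold throughout the intermediate regime, because in Appendix B.3 the SVM of the second sample has both a larger margin and the stated error. The jump at $q=2-r$ does use validity for all separators.

When $\hat\alpha$ is the interpolator, every separator we construct has the same margin at all training points. The lower bounds therefore also apply to bounds that see the whole margin distribution.

**Remark (What is not settled).** We do not treat $r=0$, or parts 2 and 3 at $q=2-r$. For unrestricted bounds with $\nu=0$, the value is $0$ below $q=2-r$ and $1$ above $q=\frac52-r$, and we do not locate the transition. The bound attaining $\psi(\nu)$ is valid for all distributions but, unlike Corollary 2, is designed around the bi-level ensemble.

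### 5.2 Path to analysis: Indistinguishable distributions

Call the norms, the matrix $\Phi^\top\Phi$, or the matrix $\Phi$ the *side information* of the corresponding class. Every lower bound uses the following observation.

**Lemma 5.** *Couple the bi-level sample with a random distribution $Q$ and a second sample that, given $Q$, is i.i.d. from $Q$. Suppose that, with probability at least $1-\eta$, the two samples have the same side information and the second has a separator $\alpha$ with margin exactly $\hat\gamma$ and $\mathcal E_Q(\alpha)\ge V$. Then every bound in the class satisfies $\Pr(B(\hat\gamma,\Phi)<V)\le\delta+\eta$.*

*Proof.* Given $Q$, the bound is valid on the second sample with probability at least $1-\delta$. When this and the assumed event both occur, $B(\hat\gamma,\Phi)\ge\mathcal E_Q(\alpha)\ge V$. ∎

We will see that $n\hat\gamma^2\approx D+n\lambda m^2$. The margin thus measures the variance of a favored feature times its squared correlation with the label. Each kind of side information leaves a different ambiguity.

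1. Norms do not reveal $\lambda$. A stronger feature that is barely correlated with the label gives the same margin.
2. The covariance reveals $\lambda$, but not the shape of the feature's distribution. A feature can have correlation $m$ and the wrong sign with probability nearly $1-m^2$.
3. The feature matrix reveals the shape, but not which labels were flipped. Flips near the decision boundary cost little correlation.

The threshold $q=2-r$ comes from the birthday paradox. A sample of size $n$ cannot distinguish a distribution from a pool of slightly more than $n^2$ draws from it. The score of $\hat\alpha$ at an unseen point is of order $\rho$, and cancelling this score costs about $\rho^2/D$ in squared norm. Cancelling it on the whole pool costs about $n^2\rho^2/D$. Slightly more informative labels save about $n\rho/D$. The saving covers the cost when $n\rho\to0$, that is, when $q>2-r$.

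## Appendix A. Proof of Proposition 3

Let $v,v'$ be independent signed points. We use the standard variance bound for a symmetric kernel $f$:

$$\operatorname{Var}\sum_{i\ne j}f(v_i,v_j)\le2n^2\,\mathbb Ef(v,v')^2+4n^3\,\mathbb E\big(\mathbb E[f(v,v')\mid v]\big)^2. \tag{3}$$

Put $\eta=\delta/5$. Choose numbers $M_0\ge0$ and $\xi_0>0$ with

$$\Pr(M<M_0)\le\eta\le\Pr(M\le M_0),\qquad \Pr(0<\xi<\xi_0)\le\eta\le\Pr(\xi\le\xi_0).$$

The $\eta$-quantiles work, except that if the quantile of $\xi$ is zero we take $\xi_0$ sufficiently small. The proposition is invariant under rescaling the features, so assume $\xi_0=1$.

### A.1 Removing exceptional points

Let $G_0=\{v:\|v\|^2\le n\}$ and

$$h(v,v')=\min\{\langle v,v'\rangle^2,\,|\langle v,v'\rangle|\}\,1_{G_0}(v)1_{G_0}(v')\in[0,n].$$

On the event $\{\xi\le1\}$, all sample points lie in $G_0$ and $\sum_{i\ne j}h(v_i,v_j)\le n$. This event has probability at least $\eta$, so $\Pr(v\notin G_0)\le\ln(1/\eta)/n$.

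Let $\bar h(v)=\mathbb E_{v'}h(v,v')$, let $L=16/\eta$, and define $G=\{v\in G_0:\bar h(v)\le L\}$.

Condition on the first $\lfloor n/2\rfloor$ sample points, and suppose that one of them, $v_i$, has $\bar h(v_i)>L$. Let $T$ be the sum of $h(v_i,v_j)$ over the remaining $\lceil n/2\rceil$ points. Then $\mathbb ET\ge nL/2\ge 2n$ and $\operatorname{Var}T\le n\,\mathbb ET$. Chebyshev's inequality gives $\Pr(T\le n)\le4n/\mathbb ET\le\eta/2$. Therefore

$$\eta\le\Pr(\xi\le1)\le\big(1-\Pr(\bar h(v)>L)\big)^{\lfloor n/2\rfloor}+\eta/2 .$$

It follows that $\Pr(v\notin G)\le C/n$.

Next let $H=\sum_{i\ne j}h(v_i,v_j)1_G(v_i)1_G(v_j)$. By (3), $\operatorname{Var}H\le(2+4L)\,n\,\mathbb EH$. If $\mathbb EH>2n$, Chebyshev's inequality gives

$$\eta\le\Pr(H\le n)\le4(2+4L)\,n/\mathbb EH .$$

In either case $\mathbb EH\le Cn$.

Write $k(v,v')=\langle v,v'\rangle1_G(v)1_G(v')=k_1+k_2$, where $k_1=k\,1\{|k|\le1\}$. We have shown that

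$$\mathbb Ek_1^2+\mathbb E|k_2|=\frac{\mathbb EH}{n(n-1)}\le \frac Cn. \tag{4}$$

### A.2 Two moment estimates

For measurable $E\subseteq G$, let $U_E=\sum_{i\ne j}\langle v_i,v_j\rangle1_E(v_i)1_E(v_j)$. Its mean is $n(n-1)\|b_E\|^2$.

By (3) and (4), the part of $U_E$ that comes from $k_1$ has variance at most $Cn^2$. The part from $k_2$ has mean absolute deviation at most $2n^2\mathbb E|k_2|\le Cn$. Also $\|b_E\|^2\le\mathbb E|k|\le C$. Hence

$$\mathbb E\,\big|U_E-n^2\|b_E\|^2\big|\le Cn. \tag{5}$$

Let $W$ be the left side of part 2. Given $v$, the quantity $\langle S_G-nb_G,v\rangle1_G(v)$ is the centered sum of the independent variables $k(v_i,v)$. The same splitting gives

$$\mathbb EW\le\sqrt{n\,\mathbb Ek_1^2}+2n\,\mathbb E|k_2|\le C. \tag{6}$$

### A.3 Completing the proof

Fix $E\subseteq G$. We always have $U_E\le MN_E$, since $U_E$ is the quadratic form of $K^\circ$ at an indicator vector. Consider the three events

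$$M\le M_0,\qquad U_E\ge n^2\|b_E\|^2-Cn,\qquad N_E\le n\Pr(v\in E)+C\sqrt n .$$

The first has probability at least $\eta$. For large enough $C$, each of the others fails with probability at most $\eta/3$, by (5) and by Chebyshev's inequality. So some sample satisfies all three, and

$$n\|b_E\|^2\le M_0\Pr(v\in E)+CM_0/\sqrt n+C. \tag{7}$$

This inequality is deterministic. It therefore holds for all $E\subseteq G$ at once.

Now use the choice of $M_0$ and $\xi_0$, together with Markov's inequality. With probability at least $1-5\eta$,

$$M\ge M_0,\qquad \xi\notin(0,1),\qquad n-N_G\le C,\qquad W\le C,\qquad U_G\le n^2\|b_G\|^2+Cn .$$

Suppose these hold and $\xi\neq0$, so that $\xi\ge1$. Parts 1 and 2 are immediate. Part 4 follows from (7) and $M_0\le M\le\sqrt n\,\xi$. For part 3,

$$\|S_G-nb_G\|^2=\|S_G\|^2-n^2\|b_G\|^2-2n\langle S_G-nb_G,b_G\rangle\le\|\Phi\|_F^2+Cn+2nW .\qquad∎$$

## Appendix B. Proof of Theorem 4: Lower bounds

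### B.1 Background facts

- **(F1)** A $k\times l$ matrix with independent, centered, uniformly sub-Gaussian entries has norm $O_P(\sqrt k+\sqrt l)$ (Vershynin, 2018, Theorem 4.4.5).
- **(F2)** A standard Gaussian $k\times l$ matrix $\Gamma$ with $k\le l$ satisfies $\|\Gamma\Gamma^\top-lI\|=O_P(\sqrt{kl})$ (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** For i.i.d. real variables with a density and finite variance, the central limit theorem holds in total variation (Prokhorov, 1952).

### B.2 Two technical lemmas

The first lemma computes the margin and test error for the bi-level ensemble and for our modifications of it.

**Lemma 6.** *In the intermediate regime, let $Q$ be the law of $(x,y)$ with $x=\tau\,(\sqrt{\kappa\lambda}\,\zeta,\sqrt{\lambda_L}\,g)$, where:*

- *$\kappa\ge1$ is a constant, and $g\sim\mathcal N(0,I_{d-s})$ is independent of $(\zeta,y)$;*
- *$\zeta\in\mathbb R^s$ has independent, centered, uniformly sub-Gaussian coordinates of variance $1$;*
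- *for some $j$, the variable $U=y\zeta_j$ has a fixed continuous law with mean $m'>0$, and $\mathbb E[y\zeta_k]=0$ for $k\ne j$;*
- *$\tau>0$ is a random factor with $\max_{i\le n}|\tau_i-1|=o_P(\rho)$.*

*For a sample from $Q$, both $n\hat\gamma^2$ and $\mathbf 1^\top K\mathbf 1/n$ equal*

$$D+n\lambda\big(\kappa m'^2+o_P(1)\big).$$

*Moreover, for each $\gamma\in[\hat\gamma/2,\hat\gamma]$ there is a separator $\alpha_\gamma$ with margin $\gamma$, where $\alpha_{\hat\gamma}=\hat\alpha$, such that $\sup_\gamma|\mathcal E_Q(\alpha_\gamma)-\Pr(U\le0)|=o_P(1)$.*

*Proof.* Let $Z$ have rows $y_i\zeta_i^\top$. By (F1), $\|Z\|=O_P(\sqrt n)$. With $e_j$ the $j$th basis vector, $\mathbb E\|Z^\top\mathbf 1/n-m'e_j\|^2\le s/n\to0$.

By (F2) and (2), the last $d-s$ coordinates contribute $DI+o_P(n\lambda)$ to the Gram matrix, in operator norm. The factors $\tau_i$ change the Gram matrix by $o_P(\rho D)=o_P(n\lambda)$. Thus

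$$K=DI+\kappa\lambda ZZ^\top+o_P(n\lambda)=:D(I+\Delta), \tag{8}$$

where $\|\Delta\|=O_P(\rho)$ and $\mathbf 1^\top\Delta\mathbf 1/n=\rho(\kappa m'^2+o_P(1))$.

The interpolator has squared norm $\mathbf 1^\top K^{-1}\mathbf 1$. Together with (1), this gives

$$\frac{n}{\mathbf 1^\top K^{-1}\mathbf 1}\le n\hat\gamma^2\le\frac{\mathbf 1^\top K\mathbf 1}{n}.$$

Both sides equal $D\big(1+\mathbf 1^\top\Delta\mathbf 1/n+O_P(\rho^2)\big)$, which proves the first claim.

Write $\hat\alpha=\sum_i\beta_iv_i$. The vector $\beta$ maximizes $\mathbf 1^\top\beta-\frac12\beta^\top K\beta$, over $\beta\ge0$ for the SVM and over $\mathbb R^n$ for the interpolator. In both cases $\beta_0=\mathbf 1/D$ is feasible, so $\langle\mathbf 1-K\beta,\beta_0-\beta\rangle\le0$. Hence

$$(\beta-\beta_0)^\top K(\beta-\beta_0)\le\langle\mathbf 1-K\beta_0,\beta-\beta_0\rangle\le\|\Delta\|\sqrt n\,\|\beta-\beta_0\| ,$$

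and $\|D\beta-\mathbf 1\|=O_P(\rho\sqrt n)$. The first $s$ coordinates of $D\hat\alpha$ are therefore $n\sqrt{\kappa\lambda}\,(m'e_j+u)$ for a vector $u$ with $\|u\|=o_P(1)$.

Since $d-s>n$, some nonzero vector supported on the last $d-s$ coordinates is orthogonal to all training points. Add a multiple of it to $\hat\alpha$ to obtain $\alpha_\gamma$ of norm $1/\gamma$. The training scores do not change, so $\alpha_\gamma$ has margin $\gamma$. At a test point,

$$\frac{y\langle D\alpha_\gamma,x\rangle}{\tau\kappa n\lambda}=m'U+y\langle u,\zeta\rangle+\frac{\sqrt{\lambda_L}\,D\,y\langle\alpha_\gamma,(0,g)\rangle}{\kappa n\lambda}.$$

Given the sample, the second term has second moment $\|u\|^2$. Since $\|\alpha_\gamma\|^2\le4/\hat\gamma^2=O_P(n/D)$, the third has second moment $O_P(nD/(n\lambda)^2)$. Both are $o_P(1)$, uniformly in $\gamma$. As $U$ has no atom at zero, the second claim follows. ∎

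For the bi-level ensemble itself, Lemma 6 gives

$$n\hat\gamma^2=D+n\lambda(m^2+o_P(1)),\qquad \mathcal E_P(\hat\alpha)=\nu+o_P(1). \tag{9}$$

The next lemma hides one unusual feature among the $s$ favored ones. Averaging a likelihood ratio over an unknown position is a standard device in detection theory (Ingster and Suslina, 2003).

**Lemma 7.** *Let $\Gamma$ be a standard Gaussian $n\times d$ matrix. Form $\Gamma'$ by choosing $J$ uniformly from $\{1,\dots,s\}$ and replacing column $J$ by an independent, rotation-invariant vector with squared norm $X$. Suppose $X$ has a density and $(X-n)/\sqrt n$ converges in total variation to a nondegenerate normal law. Then the total variation distance between the laws of $\Gamma$ and $\Gamma'$ tends to zero.*

*Proof.* Let $f_n$ be the density of the law of $X$ with respect to $\chi^2_n$. The likelihood ratio of $\Gamma'$ to $\Gamma$ is $\frac1s\sum_{j\le s}f_n(X_j)$, where the squared column norms $X_j$ of $\Gamma$ are i.i.d. $\chi_n^2$. Truncating $f_n$ at a level $L$ gives

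$$\mathbb E\Big|\frac1s\sum_{j\le s}f_n(X_j)-1\Big|\le\sqrt{L/s}+2\Pr(f_n(X)>L).$$

The set $\{f_n>L\}$ has $\chi^2_n$-probability at most $1/L$. After centering by $n$ and scaling by $\sqrt n$, the laws of $X_1$ and $X$ converge in total variation to two nondegenerate normal laws, by (F3) and the hypothesis. These limits are mutually absolutely continuous. So $\limsup_n\Pr(f_n(X)>L)\to0$ as $L\to\infty$. Since $s\to\infty$, the lemma follows. ∎

### B.3 Lower bounds throughout the intermediate regime

From now on, $\hat\gamma$ and $K$ refer to the bi-level sample, and $\hat\gamma'$ and $K'$ to the second sample.

Suppose $Q$ is as in Lemma 6, with $\kappa m'^2>m^2$. By (9), $\hat\gamma\in[\hat\gamma'/2,\hat\gamma']$ with probability tending to one, under any coupling. If the side information can also be matched with probability tending to one, Lemmas 5 and 6 give the lower bound $\Pr(U\le0)$.

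We need one family of laws for $U$. Given $0<c'<c<1$, let $U_0$ equal $1/c$ with probability $c^2$ and $0$ otherwise. Subtract an independent uniform variable on a short interval $(0,\epsilon)$, and rescale to second moment one. For small $\epsilon$ this gives a bounded variable $U$ with a density and

$$\mathbb EU^2=1,\qquad \mathbb EU>c',\qquad\Pr(U\le0)=1-c^2. \tag{10}$$

**Construction 1: norm-based bounds.** Take $U$ from (10) with $c$ small, and choose $\kappa$ with $\kappa(\mathbb EU)^2>1$. Let $y$ be an independent uniform sign, let $\zeta_1=yU$, and let the other coordinates of $\zeta$ be independent standard normals. Put $\tilde x=(\sqrt{\kappa\lambda}\,\zeta,\sqrt{\lambda_L}\,g)$.

Draw $(\tilde x_i,y_i')_{i\le n}$ independently of the bi-level sample, and set $x_i'=\tau_i\tilde x_i$ with $\tau_i=\|x_i\|/\|\tilde x_i\|$. The pairs $(x_i',y_i')$ are i.i.d., and the two samples have identical norms.

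By (F2) and a bound on the largest of the favored coordinates, $\|x_i\|^2$ and $\|\tilde x_i\|^2$ both equal

$$D+O_P(\sqrt{nd}+\lambda s\ln n)=D(1+o_P(\rho)),$$

uniformly in $i$. So Lemma 6 applies and gives the lower bound $1-c^2$. Let $c\to0$.

**Construction 2: covariance-based bounds.** Take $U$ from (10) with $c'=m<c$, and let $\kappa=\tau=1$. Choose $J$ uniformly from $\{1,\dots,s\}$. Under $Q=Q_J$, the label $y$ is a uniform sign independent of $U$, we set $\zeta_J=yU$, and the other coordinates of $\zeta$ are independent standard normals.

Multiplying the feature matrix $\Phi'$ on the left by an independent Haar orthogonal matrix leaves $\Phi'^\top\Phi'$ unchanged. After this rotation and standardization of the columns, the matrix has the law of $\Gamma'$ in Lemma 7, with $X=\sum_{i\le n}U_i^2$. By (F3), that lemma applies.

The samples can therefore be coupled so that $\Phi^\top\Phi=\Phi'^\top\Phi'$ with probability tending to one. Lemma 6, applied given $J$, yields the lower bound $1-c^2$. Let $c\downarrow m$.

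**Construction 3: unrestricted bounds.** There is nothing to prove if $\nu=0$. Otherwise fix $0<t<t_\nu$. Keep the bi-level features, and use the label $\operatorname{sgn}(z_1)$ when $|z_1|>t$ and $-\operatorname{sgn}(z_1)$ otherwise. Then

$$m'=\sqrt{2/\pi}\,\big(2e^{-t^2/2}-1\big)>m,\qquad \Pr(U\le0)=\Pr(|\omega|\le t).$$

Letting $t\uparrow t_\nu$ gives the lower bound $\psi(\nu)$.

### B.4 Lower bounds beyond the threshold

**Lemma 8.** *Let $q>2-r$. Under $Q$, let $x=(\sqrt\lambda\,\zeta,\sqrt{\lambda_L}\,g)$, where $\zeta$ has independent, centered, uniformly sub-Gaussian coordinates and $g$ is standard Gaussian. The label is arbitrary.*

*A sample from $Q$ can be coupled with a random distribution $\widehat Q$ and an i.i.d. sample from $\widehat Q$ so that the following holds with probability tending to one. The two samples coincide, and for every $\gamma>0$ with*

$$n\gamma^2\le\mathbf 1^\top K'\mathbf 1/n-n\lambda\cdot n\rho\ln^2n, \tag{11}$$

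*some separator $\alpha$ has margin $\gamma$ and $\mathcal E_{\widehat Q}(\alpha)\ge1-1/n$.*

*Proof.* Let $N=\lceil n^2\ln n\rceil$. Since $q>2-r$, we have $N\lambda/D=N\rho/n\to0$. In particular, $N=o(d)$.

Draw $n$ independent uniform indices from $\{1,\dots,N\}$. They are distinct with probability at least $1-n^2/N\to1$. If they are distinct, place the given sample at these positions of a pool of size $N$, and fill the other positions with fresh draws from $Q$. Otherwise fill the whole pool with fresh draws. The pool is then i.i.d. from $Q$ and independent of the indices. So the indexed points are an i.i.d. sample from the uniform distribution $\widehat Q$ on the pool.

Assume the indices are distinct, and let $a\in\{0,1\}^N$ be their indicator vector. The signed Gram matrix of the pool is $D(I+\Delta)$, where

$$\Delta=\tfrac\lambda D Z_NZ_N^\top+\Delta_L,\qquad\|Z_N\|=O_P(\sqrt N),\qquad\|\Delta_L\|=O_P(\sqrt{N/d}).$$

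Here $Z_N$ has rows $y_j\zeta_j^\top$, and we used (F1) and (F2). In particular $\|\Delta\|=o_P(1)$.

Applying (F1) to the training rows gives $\|Z_N^\top a\|=O_P(n)$. By (2), $\sqrt{n/d}=o(\rho)$. Hence

$$\|\Delta a\|=O_P\big(\rho\sqrt N+\sqrt{Nn/d}\big)=O_P(\rho\sqrt N).$$

Let $\alpha_0$ be the minimum-norm vector whose signed score at pool point $j$ is $a_j$. It separates the sample with margin $1/\|\alpha_0\|$ and errs on all the other $N-n$ pool points. When $\|\Delta\|\le1/2$, the identity $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$ gives

$$D\|\alpha_0\|^2=a^\top(I+\Delta)^{-1}a\le n-a^\top\Delta a+2\|\Delta a\|^2 .$$

Using $1/(1-u)\ge1+u$ for $u<1$, we obtain

$$n\gamma(\alpha_0)^2\ge D\Big(1+\frac{a^\top\Delta a-2\|\Delta a\|^2}{n}\Big)=\frac{\mathbf 1^\top K'\mathbf 1}{n}-O_P(n\lambda\cdot n\rho\ln n).$$

With probability tending to one, this strictly exceeds the right side of (11). Since $d>N$, we can add a vector orthogonal to the whole pool to reduce the margin to exactly $\gamma$ without changing any score. ∎

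The convention that a zero score is an error plays no role here. By continuity, the zeros in $a$ can be replaced by small negative numbers.

By (1) and Lemma 5, the lower bound $1$ follows once we match the side information and show that

$$\frac{\mathbf 1^\top K'\mathbf 1-\mathbf 1^\top K\mathbf 1}{n^2\lambda}\ge n\rho\ln^2n. \tag{12}$$

**The case $q>2-r$.** Use Construction 2 for covariance-based bounds, and Construction 3 for unrestricted bounds with $\nu>0$. By Lemma 6, the left side of (12) tends in probability to $m'^2-m^2>0$. The right side tends to zero.

**The case $\nu=0$ and $q>\frac52-r$.** Fix $T>0$ and choose $J$ uniformly from $\{1,\dots,s\}$. Let $Q_J$ have bi-level features with coordinate $J$ multiplied by $1+T/\sqrt n$, and label $\operatorname{sgn}(z_J)$. Lemma 7 applies with $X\sim(1+T/\sqrt n)^2\chi^2_n$, for which the limit law is $\mathcal N(2T,2)$. So we can arrange that $\Phi'=\Phi$ with probability tending to one. The diagonals of $K$ and $K'$ then cancel in (12).

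The two off-diagonal sums have means $n(n-1)\lambda m^2$ and $n(n-1)\lambda m^2(1+T/\sqrt n)^2$. Since $m^2=2/\pi$, these differ by at least $Tn^{3/2}\lambda$ for large $n$. By (3) and (2), each sum has variance

$$O\big(n^2(s\lambda^2+d)+n^3\lambda^2\big)=O(n^3\lambda^2),$$

with an absolute constant once $n$ is large.

By Chebyshev's inequality, the left side of (12) is at least $T/(2\sqrt n)$ with probability $1-O(T^{-2})-o(1)$. The right side is $o(n^{-1/2})$ because $q>\frac52-r$. Apply Lemma 5, let $n\to\infty$, and then let $T\to\infty$. ∎

## Appendix C. Proof of Theorem 4: Upper bounds

The value $1$ is attained by $B\equiv1$. So assume $q<2-r$, which gives

$$D/n=o(n\lambda). \tag{13}$$

### C.1 Covariance-based bounds

We evaluate Corollary 2 on the bi-level ensemble. The matrices $A$ and $K$ have the same eigenvalues. In (8), the matrix $ZZ^\top$ has rank $s=o(n)$, and its nonzero eigenvalues are $n(1+o_P(1))$ by (F2). Therefore

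$$\mu_1-\mu_n=n\lambda(1+o_P(1)),\qquad\bar\mu=D+o_P(n\lambda),\qquad\sigma=o_P(n\lambda).$$

By (13), $\mu_1/n=o_P(n\lambda)$ as well. With (9), the bound converges in probability to $1-m^2$. ∎

### C.2 Unrestricted bounds

Fix $t>0$ and define

$$F(u)=(t-|u|)_++\tfrac12|u|,\qquad \psi_t=\frac{\mathbb EF(\omega)-m/2}{t}=\frac{\mathbb E(t-|\omega|)_++\nu\sqrt{2/\pi}}{t}.$$

For $\nu>0$, the identity $\mathbb E[|\omega|1\{|\omega|\le t_\nu\}]=\nu\sqrt{2/\pi}$ shows that $\psi_{t_\nu}=\psi(\nu)$. For $\nu=0$, we have $\psi_t\to0$ as $t\to0$. It thus suffices to attain $\psi_t$ for each fixed $t$. When $\nu=0$, we then let $t\to0$ sufficiently slowly with $n$.

**The bound.** Split any vector in $\mathbb R^d$ into its first $s$ coordinates (subscript $H$) and the rest (subscript $L$). For an arbitrary feature vector, define $z=x_H/\sqrt\lambda$, and write $\Phi=[\sqrt\lambda\,Z,\ \Phi_L]$. Call $\Phi$ *typical* if

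$$\|\Phi_L\Phi_L^\top-DI\|\le\epsilon_nn\lambda,\qquad\|Z\|\le2\sqrt n,\qquad\sup_{\|u\|=1}\frac1n\sum_iF(\langle u,z_i\rangle)\le\mathbb EF(\omega)+\epsilon_n .$$

Define $\gamma_*>0$ by $n\gamma_*^2=D+n\lambda(m^2-\epsilon_n)$.

If $\epsilon_n\to0$ slowly enough, a bi-level sample is typical and has $\hat\gamma\ge\gamma_*$ with probability tending to one. The first two conditions follow from (F2), and the margin condition from (9). For the third condition, $F$ is Lipschitz, so symmetrization and contraction bound the expected uniform deviation by $O(\sqrt{s/n})$.

We set $B=\min\{1,\psi_t+o(1)\}$ if $\Phi$ is typical and $\gamma\ge\gamma_*$, and $B=1$ otherwise or if $n$ is small. It remains to prove validity for an arbitrary distribution $P$. Every $o(\cdot)$ below is deterministic and does not depend on $P$.

**Two events.** Apply Proposition 3, with confidence $\delta/2$, to the vectors $v_L$. For typical $\Phi$, the corresponding $M$ and $\xi$ are $o(n\lambda)$ by (13), and $\xi>0$. Let $S=(S_H,S_L)$ be the sum of those $v_i$ whose $L$-part lies in $G$. The proposition gives

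$$n-N_G\le C,\qquad\mathbb E_v\big[|\langle S_L-nb_G,v_L\rangle|1_G(v_L)\big]=o(n\lambda),\qquad\sup_{E\subseteq G}\|b_E\|=o(\sqrt\lambda). \tag{14}$$

Also, with probability at least $1-\delta/2$, the empirical and true probabilities that $yz$ lies in a halfspace of $\mathbb R^s$ differ by at most $C\sqrt{s/n}$, uniformly over halfspaces. This is the VC inequality (Vershynin, 2018, Theorem 8.3.23). Work on both events, with $\Phi$ typical.

**A large margin forces correlation with the labels.** Take any separator with margin at least $\gamma_*$, and scale it to a vector $w$ of norm $\ell=N_G\gamma_*$. Then $\langle w,S\rangle\ge\ell^2$, so $\|w-S\|^2\le\|S\|^2-\ell^2$.

Typicality gives $\|S_L\|^2\le nD+o(n^2\lambda)$ and $\|S_H\|\le2n\sqrt\lambda$. By (13) and (14), $\ell^2\ge nD+n^2\lambda(m^2-o(1))$. Therefore

$$\|w_H-S_H\|^2+\|w_L-S_L\|^2\le\|S_H\|^2-n^2\lambda(m^2-o(1)).$$

For large $n$ it follows that $\|w_L-S_L\|\le2n\sqrt\lambda$ and

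$$2\langle w_H,S_H\rangle-\|w_H\|^2\ge n^2\lambda(m^2-o(1)).$$

Put $u=w_H/\|w_H\|$. The left side above is at most $4n\sqrt\lambda\,\|w_H\|$. It is also at most $\langle u,S_H\rangle^2$, and its positivity forces $\langle u,S_H\rangle>0$. Hence

$$\|w_H\|\ge\frac{m^2}5\,n\sqrt\lambda,\qquad\frac1n\sum_iy_i\langle u,z_i\rangle\ge m-o(1). \tag{15}$$

In the second inequality we restored the at most $C$ omitted points. They change the average by at most $\sqrt C\,\|Z\|/n=o(1)$.

**The other coordinates are negligible at test time.** For any vector $h$, splitting $G$ according to the sign of $\langle h,v_L\rangle$ gives

$$\mathbb E_v\big[|\langle h,v_L\rangle|1_G(v_L)\big]\le2\|h\|\sup_{E\subseteq G}\|b_E\| .$$

Apply this with $h=w_L-S_L+nb_G$, which has norm $O(n\sqrt\lambda)$. Together with (14), it yields

$$\mathbb E_v\big[|\langle w_L,v_L\rangle|1_G(v_L)\big]=o(n\lambda).$$

By (15), $\langle w_H,v_H\rangle$ equals $y\langle u,z\rangle$ times a factor of at least $m^2n\lambda/5$. Markov's inequality, the bound $\Pr(v_L\notin G)\le C/n$, and the VC inequality now give, for some deterministic $\theta_n\to0$,

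$$\mathcal E_P(w)\le P\big(y\langle u,z\rangle\le\theta_n\big)+o(1)\le\frac1n\sum_i1\{y_i\langle u,z_i\rangle\le\theta_n\}+o(1).$$

**Counting the small scores.** For every real $a$ and every $\theta\ge0$,

$$t\cdot1\{a\le\theta\}\le F(a)-a/2+\theta .$$

Indeed, the right side is $(t-|a|)_++|a|+\theta$ for $a\le0$, and $(t-a)_++\theta$ for $a>0$.

Average this inequality over $a=y_i\langle u,z_i\rangle$. Since $F$ is even, typicality and (15) give

$$t\,\mathcal E_P(w)\le\mathbb EF(\omega)-m/2+o(1)=t\psi_t+o(1).$$

So $B$ is a margin bound, which completes the proof of Theorem 4. ∎
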